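# Exact Approximation Orders for Flat and Hierarchical Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well softmax-gated mixtures of experts, of any depth and with unrestricted parameters, approximate the Sobolev class $W_p^r$ in $L_q$. For $d\ge2$ and every compact embedding, the best error attainable with $n$ experts and $H$ gating networks has the exact order $[n\log(H+1)]^{-r/d}$. The range includes $p<q$, so a single softmax gate is already spatially adaptive. A hierarchy improves on a flat mixture by a factor that depends on the number of gates, and two levels realize the whole gain. For $d\ge3$ and $q<\infty$ the same order holds for sums of $H$ flat mixtures, that is, for multi-head attention. For the limiting embeddings with $q<\infty$ the order is $n^{-r/d}$ for every $H$, whereas networks with one hidden layer do not converge uniformly on the class at all. Finally, a complexity regularized flat mixture attains the minimax rate, up to a logarithm, without knowledge of $r$ or $p$.

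**Keywords**

Mixture of Experts, Hierarchical Mixtures, Approximation Error, Spatial Adaptivity, Lower Bounds.

## I. Introduction

The Mixture of Experts Model (MEM) of Jacobs *et al.* [11] combines simple regressors through a softmax gate. In the hierarchical version of Jordan and Jacobs [13], the gates are arranged in a tree. Two expectations motivate these models. A gate should place experts where the target is difficult, and a hierarchy should use experts more efficiently than a single gate.

Approximation theory has offered little support for either. Zeevi, Meir and Maiorov [24] proved that $n$ experts approximate $W_p^r$ in $L_p$ with error $O(n^{-r/d})$. Their gate is nearly uniform, and their mixture imitates a global polynomial. They concluded that the MEM matches neural networks in degree of approximation, and asked whether the bound is optimal and whether linear experts improve it. Jiang and Tanner [12] obtained the rate $n^{-2/d}$ for hierarchies, and Mendes and Jiang [17] treated polynomial experts. More recent work studies structured targets [21] and routing and shared experts [10]. We know of no published rate for softmax mixtures of simple experts that shows spatial adaptivity on Sobolev classes, or a gain from the hierarchy on them.

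This paper establishes both. Our main result is that, for mixtures $g$ with $n$ experts and $H$ gates,

$$\sup_{f\in W_p^r}\ \inf_g\|f-g\|_q\asymp[n\log(H+1)]^{-r/d}\qquad\text{whenever } d\ge2,\quad \frac rd>\frac1p-\frac1q .$$

When $p<q$ the class contains narrow peaks at arbitrary locations, and global polynomials lose a power of $n$. For example, let $d=4$, $r=3$, $p=1$, $q=2$. The theorem of [24], combined with the Sobolev embedding, gives $n^{-1/4}$. No network with one hidden layer does better than $n^{-1/3}$ [14]. A flat mixture attains $n^{-3/4}$, and a hierarchy attains $(n\log n)^{-3/4}$.

Section II fixes notation. Section III states the approximation theorems, Section IV treats estimation, and Section V lists what remains open. The approximation theorems are proved in the Appendix.

## II. Definitions, Notation and Problem Statement

Let $I^d=[0,1]^d$ with $d\ge2$, let $r\ge1$ be an integer, and let $1\le p,q\le\infty$. Write $\|\cdot\|_q$ for the norm of $L_q(I^d)$, and put

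$$W_p^r=\Big\{f:\sum_{|\beta|\le r}\|D^\beta f\|_p\le1\Big\},\qquad \operatorname{dist}\{W_p^r,\mathcal G\}_q=\sup_{f\in W_p^r}\inf_{g\in\mathcal G}\|f-g\|_q .$$

Fix $\ell\ge0$. An *expert* is a polynomial of degree at most $\ell$.

**Definition 1:** If $g_1,\dots,g_t$ are experts or mixtures, and $s_1,\dots,s_t$ are affine functions, then

$$g(\mathbf x)=\frac{\sum_i e^{s_i(\mathbf x)}g_i(\mathbf x)}{\sum_i e^{s_i(\mathbf x)}}\tag{1}$$

is a *mixture*. A mixture is thus a tree, with experts at the leaves and a *gate* at each internal node. For $1\le H\le n$, let $\mathcal H_{n,H}$ be the set of mixtures with at most $n$ experts and at most $H$ gates.

Neither the depth nor the parameters are restricted. Mixtures with one gate are called *flat*. With $\ell=1$, the set $\mathcal H_{n,1}$ is the class of [24] with its parameter bounds removed.

Let $\mathcal S_{n,H}$ consist of the sums of at most $H$ flat mixtures having at most $n$ experts in all. Let $\mathcal R_n$ consist of the sums $\sum_{i=1}^n\sigma_i(\mathbf a_i^T\mathbf x)$ with arbitrary locally bounded measurable $\sigma_i$. It contains every network with $n$ hidden units in one layer.

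Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,r,p,q,\ell$ unless stated otherwise.

## III. Main Results

### A. Degree of Approximation Results

**Theorem 1:** Let $r/d>1/p-1/q$. For all $1\le H\le n$,

$$\operatorname{dist}\{W_p^r,\mathcal H_{n,H}\}_q\asymp[n\log(H+1)]^{-r/d}.\tag{2}$$

The upper bound is attained with constant experts and at most two levels of gates.

**Theorem 2:** Suppose in addition that $d\ge3$ and $q<\infty$. Then (2) also holds with $\mathcal S_{n,H}$ in place of $\mathcal H_{n,H}$.

*Proof:* See Appendix.

**Remark 1:** The order is $n^{-r/d}$ for flat mixtures and $(n\log n)^{-r/d}$ for unrestricted hierarchies. The latter needs only $n^\epsilon$ gates, for any fixed $\epsilon>0$. Further levels, and experts of higher fixed degree, affect only the constants. The two questions of [24] recalled above correspond to the case $H=1$, $p=q$.

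**Remark 2:** Assigning an expert to one of $H$ gates conveys about $\log H$ bits. Our construction uses them to select an entry from a shared list of local shapes. This principle goes back to Lupanov [15], and Yarotsky [23] used it to gain a logarithm for ReLU networks. What is needed here is a way to share a shape inside a tree, which cannot reuse a computed function. By the bound of DeVore, Howard and Micchelli [7], an unbounded gain is impossible if the parameters of a fixed architecture depend continuously on $f$.

**Remark 3:** The lower bound counts sign vectors, following Warren [22] and Maiorov and Meir [16], with the change of variables of [1]. The usual count gives $n\log n$ for every $H$. We reduce it to $n\log(H+1)$ by dividing a count of critical points by the permutations of the terms within each gate. Permutation symmetry has also been used to reduce covering numbers of networks [6].

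**Remark 4:** A flat mixture of constant experts is an attention head with query $(\mathbf x,1)$ and freely chosen keys and values. Theorem 2 therefore gives the order of the gain from dividing $n$ key–value pairs among $H$ heads. The cost of merging heads exactly is a different question, studied in [20].

### B. The Limiting Embedding and Neural Networks

**Theorem 3:** Let $r/d=1/p-1/q$ and $q<\infty$. For all $1\le H\le n$,

$$\operatorname{dist}\{W_p^r,\mathcal H_{n,H}\}_q\asymp n^{-r/d},\qquad\text{whereas}\qquad\operatorname{dist}\{W_p^r,\mathcal R_n\}_q\ge c.\tag{3}$$

*Proof:* See Appendix.

**Remark 5:** The numerator of a flat mixture of constant experts belongs to $\mathcal R_n$, so the contrast in (3) is due entirely to normalization. That one hidden layer localizes poorly was observed in [4]. The contrast persists for compact embeddings. For $p<2=q$, Konovalov, Leviatan and Maiorov [14] showed on the ball that the order for $\mathcal R_n$ is $n^{-(r-d/p+d/2)/(d-1)}$. Hence, for

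$$d\,(1/p-1/2)<r<d^2(1/p-1/2),$$

a flat mixture is better by a power of $n$ than every network with one hidden layer. The equivalence of the two models suggested in [24] does not extend to these classes. For ReLU networks, spatial adaptivity has been obtained by using depth [19], [18].

## IV. Model Selection by Complexity Regularization

Let $(\mathbf X_t,Y_t)_{t=1}^N$, $N\ge2$, be i.i.d. Assume $|Y_t|\le1$, let $\mathbf X_t$ have an arbitrary distribution $\mu$ on $I^d$, and let $f$ be the regression function.

For integers $1\le n\le N$ and $b\ge1$, let $\mathcal F_{n,b}$ consist of the flat mixtures of $n$ constant experts bounded by $2^b$, truncated to $[-1,1]$. The gate is unrestricted. Let $\hat f$ minimize, to within $1/N$,

$$\frac1N\sum_{t=1}^N[Y_t-g(\mathbf X_t)]^2+\kappa\,\frac{n(b+\log N)}N$$

over $n$, $b$ and $g\in\mathcal F_{n,b}$.

**Theorem 4:** There is $\kappa=\kappa(d)$ such that, whenever $f/L\in W_p^r$ with $r>d/p$,

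$$\mathbb E\|\hat f-f\|_{L_2(\mu)}^2\le C(d,r,p,L)\,(\log N/N)^{2r/(2r+d)}.$$

*Proof:* Fix $N$ points $\mathbf x_t$, and let $\eta=2^{-b-3}N^{-2}$. In the $n(d+1)$-dimensional space of gate parameters, consider the hyperplanes

$$s_i(\mathbf x_t)-s_{i'}(\mathbf x_t)=u\eta,\qquad u\in\mathbb Z,\ |u|\le\eta^{-2}.$$

They determine at most $\exp\{Cn(b+\log N)\}$ faces.

Two gates in the same face have a common maximal index $i'$ at $\mathbf x_t$, and their values of $e^{s_i-s_{i'}}$ there differ by at most $\eta$. Their weight vectors therefore differ by at most $2n\eta$ in $\ell_1$. Rounding the experts as well, we find that the empirical covering number of $\mathcal F_{n,b}$ at radius $1/N$ is at most $\exp\{C(d)n(b+\log N)\}$.

The oracle inequality [9, Theorem 12.1] applies when the penalty exceeds a constant multiple of $N^{-1}$ times the sum of the log covering number and a Kraft code length. We take the code lengths $n+b$. It gives

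$$\mathbb E\|\hat f-f\|_{L_2(\mu)}^2\le2\inf_{n,b}\Big\{\inf_{g\in\mathcal F_{n,b}}\|f-g\|_{L_2(\mu)}^2+\kappa\frac{n(b+\log N)}N\Big\}+\frac CN.$$

By Remark 6 in the Appendix, uniform error $Cn^{-r/d}$ is attained with $b\le C\log(2n)$. Choose $n\asymp(N/\log N)^{d/(2r+d)}$. □

The exponent is minimax. For $p<2$, linear estimators fail to attain it; see [8].

## V. Discussion

A single gate and a hierarchy contribute in different ways. Normalization provides spatial adaptivity, which can be worth a power of $n$. The hierarchy lets distant regions share local shapes, which multiplies the effective number of experts by $\log(H+1)$. The second gain concerns the size of the model and does not change the minimax rate of estimation.

Some cases remain open. For $d=1$ the proofs give only the bounds $c[n\log(H+1)]^{-r}$ and $Cn^{-r}$. We have not proved Theorem 2 for $d=2$ or $q=\infty$, nor treated the endpoint $p=1$, $r=d$, $q=\infty$. Our hierarchical approximants use cancellation between large experts, and we give no bound on their parameters.

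# Appendix

## I. Proof of the Upper Bounds

### A. Preliminaries

An *exponential sum* is a function $U=\sum_ic_ie^{\mathbf a_i^T\mathbf x}$ with real $c_i$ and $\mathbf a_i$. We write $|U|$ for its number of terms, and call it *positive* if all $c_i>0$. Replacing a variable $t$ by $(e^{ht}-1)/h$ and letting $h\to0$ proves the following fact.

**(P)** A polynomial of degree $K$ is a uniform limit on $I^d$ of exponential sums with $(K+1)^d$ terms. If it depends on only one linear form, $K+1$ terms suffice.

A *tree partition* is obtained from $I^d$ by repeatedly cutting one cell by a hyperplane. Its cells are closed and have nonempty interior. A dyadic cube of *level* $j$ is a set $2^{-j}(\boldsymbol\nu+I^d)\subset I^d$ with $\boldsymbol\nu\in\mathbb Z^d$.

We state four lemmas, deduce the upper bounds, and then prove the lemmas.

**Lemma 1:** Let $\Pi$ be a tree partition, and let $u_Q$, $Q\in\Pi$, be continuous on $I^d$. Let $f\in L_q$, continuous if $q=\infty$. For every $\eta>0$ there are affine $s_Q$ such that

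$$\Big\|f-\frac{\sum_Qe^{s_Q}u_Q}{\sum_Qe^{s_Q}}\Big\|_q\le\Big\|f-\sum_Q\mathbf 1_Qu_Q\Big\|_q+\eta .$$

**Lemma 2:** Let $P,R,P_1,\dots,P_t,Z$ be exponential sums, with $Z$ positive. In the following, limits are uniform and experts are constant.

(a) $P/Z$ is a limit of flat mixtures with $|P|+|Z|$ experts.

(b) $RP_1\cdots P_t$ is a limit of sums of at most $4^t$ flat mixtures, each with at most $1+|R|+\sum_i|P_i|$ experts.

(c) If $g$ is a sum of $L$ flat mixtures with $n'$ experts in all, then $(P+g)/Z$ is a limit of two-level mixtures with $L+1$ gates and $n'+|P|+|Z|$ experts.

For Theorems 1 and 2 we may decrease $p$, since this enlarges the class. We therefore assume there, and in the next two lemmas, that

$$p<\infty,\qquad p\le q,\qquad\alpha:=r/d-1/p+1/q>0.$$

Put $\gamma=d\min(1,\alpha p)$.

**Lemma 3:** Let $f\in W_p^r$ and $n_0=2^{Jd}$. There is a partition of $I^d$ into dyadic cubes, at most $Cn_02^{-\gamma|j-J|}$ of them of level $j$, such that on each cube $Q=2^{-j}(\boldsymbol\nu+I^d)$,

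$$f(\mathbf x)=\pi_Q(\mathbf x)+\lambda_jF_Q(2^j\mathbf x-\boldsymbol\nu),\qquad\lambda_j=Cn_0^{-r/d-1/q}2^{jd/q}.\tag{4}$$

Here $\pi_Q$ is a polynomial of degree less than $r$, and $F_Q\in W_p^r$.

The partition has at most $Cn_0$ cubes. Hence changing every $F_Q$ by at most $\eta$ in $L_q(I^d)$ changes $f$ by at most $C\eta n_0^{-r/d}$ in $L_q$.

**Lemma 4:** For integers $k\ge1$ and $j\ge0$ there is a set $\mathcal C_j$ of at most $2^{k+d}$ exponential sums $P$, with $|P|\le C2^{j+k}$ and $\|P\|_\infty\le C2^k$, having the following property. For every $F\in W_p^r$ and every dyadic cube $2^{-j}(\boldsymbol\nu+I^d)$, some $P\in\mathcal C_j$ satisfies

$$\|F-P(2^{-j}(\boldsymbol\nu+\cdot))\|_q\le Ck^{-r/d}.$$

### B. Proof of the Main Bounds

For bounded $n$ the zero function suffices, so let $n$ be large. For Theorems 1 and 2, take $n_0=2^{Jd}$ comparable to a sufficiently small constant multiple of $n$.

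**Theorem 1, flat mixtures.** In (4), discard $F_Q$, which has norm at most $C$ in $L_q$. By (P), replace $\pi_Q$ by a sufficiently close exponential sum $\tilde\pi_Q$ with $r^d$ terms. Lemma 1 gives an approximant

$$\frac{\sum_Qe^{s_Q}\tilde\pi_Q}{\sum_Qe^{s_Q}}$$

with error $Cn_0^{-r/d}$. Lemma 2(a) turns it into a flat mixture with $Cn_0\le n$ experts. This proves the upper bound for $H$ below any fixed constant.

**Remark 6:** For $q=\infty$ these experts can be bounded by $n^C$. All cubes have side at least $n^{-C}$, and $|\pi_Q|\le C$ on $Q$, so the coefficients of $\pi_Q$ are at most $n^C$. It therefore suffices to take $h=n^{-C'}$ in (P). In the proof of Lemma 2(a), the terms added to the denominator $Z$ then total at most $C\epsilon Z$, so $\epsilon=n^{-r/d}$ suffices. The corresponding bound in [24], where the gate is bounded, is exponential in $n$.

**Theorem 1, large $H$.** Let $k=\lfloor c_0\log_2H\rfloor\ge1$, where $c_0>0$ is a small constant. Call a cube *regular* if its level satisfies $|j-J|\le k/\gamma$. At most $Cn_02^{-k}$ cubes are not regular.

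On a regular cube, approximate $F_Q(2^j\mathbf x-\boldsymbol\nu)$ by a member $P_Q$ of $\mathcal C_j$. On any other cube, use $P_Q(\mathbf x)=P(2^j\mathbf x-\boldsymbol\nu)$ with $P\in\mathcal C_0$, so that $|P_Q|\le C2^k$. With $u_Q=\tilde\pi_Q+\lambda_jP_Q$ we obtain

$$\Big\|f-\sum_Q\mathbf 1_Qu_Q\Big\|_q\le C(n_0k)^{-r/d}.\tag{5}$$

Group the regular cubes by level and by the chosen member of $\mathcal C_j$. This gives groups $G_1,\dots,G_L$, with $L\le C4^k$, and corresponding sums $P_1,\dots,P_L$. The approximant of Lemma 1 can now be written as

$$\frac{P_0+\sum_{i=1}^LP_iR_i}{Z},\qquad Z=\sum_Qe^{s_Q},\qquad R_i=\lambda_j\sum_{Q\in G_i}e^{s_Q},\tag{6}$$

where $j$ is the level of $G_i$. The sum $P_0$ collects all terms $e^{s_Q}\tilde\pi_Q$, together with the terms $\lambda_je^{s_Q}P_Q$ of the cubes that are not regular. Thus

$$|Z|+|P_0|+\sum_i|R_i|\le Cn_0,\qquad\sum_{i\ge1}(1+|P_i|)\le Cn_0^{1/d}2^{(3+1/\gamma)k}.$$

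Since $d\ge2$ and $2^k\le n^{c_0}$, the last quantity is at most $n_0$ for small $c_0$ and large $n$.

Apply Lemma 2(b) to each $P_iR_i$, and then Lemma 2(c). This exhibits (6) as a uniform limit of two-level mixtures with $Cn_0\le n$ experts and at most $4L+1\le H$ gates. By (5), the error is at most $C(n\log H)^{-r/d}$. □

**Theorem 2.** Bounded $H$ is covered by the flat construction. For large $H$ we must avoid the common denominator in (6). Write the approximant in (5) as

$$u_0+\sum_{i=1}^L\lambda_jP_i\mathbf 1_{\Omega_i},$$

where $\Omega_i$ is the union of the cubes in $G_i$ and $j$ is their level. Since $q<\infty$, Lemmas 1 and 2(a) show that $u_0$ is an $L_q$-limit of flat mixtures with $Cn_0$ experts.

Fix a group, and let $m=2^j$ and $T=2^{4qk}$. Define

$$\vartheta(t)=\sum_{\nu=0}^{m-1}e^{-T(mt-\nu-1/2)^2},\qquad v_Q(\mathbf x)=\prod_{l=1}^d\frac{e^{-T(mx_l-\nu_l-1/2)^2}}{\vartheta(x_l)} .$$

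The $v_Q$, taken over all cubes of level $j$, form a partition of unity. Comparison with the neighboring term shows that each univariate factor is at most $e^{-2Tm\delta}$ at distance $\delta$ outside its interval. Hence $\|v_Q-\mathbf 1_Q\|_1\le C\operatorname{vol}(Q)/T$. The function $V_i=\sum_{Q\in G_i}v_Q$ takes values in $[0,1]$, so

$$\|V_i-\mathbf 1_{\Omega_i}\|_q\le C(\operatorname{vol}(\Omega_i)/T)^{1/q}.\tag{7}$$

Now $V_i$ is an exponential sum with $|G_i|$ terms, multiplied by $\prod_l\omega(x_l)$, where $\omega(t)=e^{-Tm^2t^2}/\vartheta(t)$. We claim that a polynomial of degree $CT^2m^2$ approximates $\omega$ on $[0,1]$ with relative error $C/T$.

For the numerator of $\omega$, a Taylor polynomial of degree $CTm^2$ suffices. For the denominator, let $mt=\xi+\mathrm i\zeta$ with $-1/2\le\xi\le m+1/2$ and $|\zeta|\le c/T$. Put $\delta_\nu=\xi-\nu-1/2$. Some $|\delta_\nu|$ is at most $1$, so the mean of $\delta_\nu^2$ with weights $e^{-T\delta_\nu^2}$ is bounded by an absolute constant. For small $c$, therefore,

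$$\operatorname{Re}\vartheta(t)\ge e^{T\zeta^2}\sum_\nu e^{-T\delta_\nu^2}(1-2c^2\delta_\nu^2)\ge\tfrac12e^{-T}.$$

Thus $1/\vartheta$ is analytic and bounded by $2e^T$ within distance $c/(Tm)$ of $[0,1]$. Bernstein's theorem on polynomial approximation of analytic functions gives error $1/T$ at degree $CTm(T+\log m)$. Since $\vartheta\le C$ on $[0,1]$, the claim follows.

By (P), the bound (7) remains valid when $V_i$ is replaced by a product of $d+1$ exponential sums. One of them has $|G_i|$ terms, and the others have at most $CT^2m^2$. As $\lambda_j\operatorname{vol}(\Omega_i)^{1/q}\le Cn_0^{-r/d}$, the total additional error is at most

$$CL2^kT^{-1/q}n_0^{-r/d}\le C2^{-k}n_0^{-r/d}.$$

Lemma 2(b) now gives a sum of at most $4^{d+1}L+1$ flat mixtures, with at most $Cn_0+Cn_0^{2/d}2^{Ck}$ experts. For $d\ge3$ and small $c_0$, these numbers are at most $H$ and $n$. □

**Theorem 3.** Brudnyi [3] proved that if $r/d=1/p-1/q$ and $q<\infty$, then every $f\in W_p^r$ is within $Cn^{-r/d}$ in $L_q$ of a function $u=\sum_Q\pi_Q\mathbf 1_Q$. The sum runs over at most $n$ dyadic cubes, possibly nested, and $\deg\pi_Q<r$.

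Add $I^d$ to this family, and close it under least common dyadic ancestors. It then has at most $2n+2$ members. Starting from $I^d$, split a member into its $2^d$ children. By closure, each child contains at most one maximal member among those properly inside the parent. Isolate that member by at most $2d$ cuts, and repeat inside it.

This gives a tree partition with $Cn$ cells, on each of which $u$ is a polynomial. Apply (P) and Lemmas 1 and 2(a), and rescale $n$. □

### C. Proof of Lemmas

**Proof of Lemma 1.** We use a lexicographic perturbation, as in the theory of regular subdivisions [5]. Describe each cut by an affine function bounded by $1$ on $I^d$. A cell $Q$ is given by inequalities $l_{Q,0}\ge0,\ l_{Q,1}\ge0,\dots$ along its path, and the two sides of a cut use opposite functions. Let $h$ be the largest number of cuts on a path, and put

$$s_Q=\sum_i\epsilon^{i-h}l_{Q,i},\qquad0<\epsilon\le1/2 .$$

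Suppose $l_{Q,i}(\mathbf x)\le-\delta$ with $\delta>2\epsilon$. Any cell $Q'$ descending from the other side of that cut satisfies

$$s_{Q'}(\mathbf x)-s_Q(\mathbf x)\ge\epsilon^{i-h}(2\delta-4\epsilon)\ge2\delta/\epsilon-4 .$$

So, as $\epsilon\to0$, the weight of $Q$ tends to zero uniformly on compact sets disjoint from $Q$.

For $q<\infty$, the weights tend to $\mathbf 1_Q$ almost everywhere, and dominated convergence applies. For $q=\infty$, continuity gives $|f-u_Q|\le\sup_Q|f-u_Q|+\eta/2$ on a neighborhood of $Q$. Outside that neighborhood the weight tends uniformly to zero. As the weights sum to one, the result follows. □

**Proof of Lemma 2.** For (a) and (c), form a gate with the following branches.

- Each term of $Z$ is an unnormalized weight, with expert $0$.
- Each term $ce^{\mathbf a^T\mathbf x}$ of $P$ gives the weight $\epsilon e^{\mathbf a^T\mathbf x}$, with expert $c/\epsilon$.
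- In (c), each summand $g_i$ of $g$ gives the weight $\epsilon$, leading to the flat mixture $g_i/\epsilon$.

The numerator is $P$, respectively $P+g$, and the denominator tends uniformly to $Z$ as $\epsilon\to0$.

For (b), split each $P_i$ according to the signs of its coefficients. This leaves at most $2^t$ products with positive $P_i$. For each of them,

$$(-1)^t\,t!\,RP_1\cdots P_t=\frac{\partial^t}{\partial\epsilon_1\cdots\partial\epsilon_t}\,\frac{R}{1+\sum_i\epsilon_iP_i}\bigg|_{\boldsymbol\epsilon=0}.$$

The derivative is a uniform limit of difference quotients, each involving $2^t$ values with all $\epsilon_i\ge0$. Apply (a) to each value. □

**Proof of Lemma 3.** This is the subdivision of Birman and Solomjak [2]. Let

$$e(Q)=\operatorname{vol}(Q)^\alpha\Big(\sum_{|\beta|=r}\int_Q|D^\beta f|^p\Big)^{1/p},\qquad\epsilon=n_0^{-\alpha-1/p}=n_0^{-r/d-1/q}.$$

Starting from $I^d$, split $Q$ whenever $e(Q)>\epsilon$. The integrals over disjoint cubes add up to at most $1$. The number of cubes split at level $j$ is therefore at most

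$$\min\{2^{jd},\,2^{-jd\alpha p}\epsilon^{-p}\}\le n_02^{-\gamma|j-J|},$$

which gives the stated count.

On a final cube, the derivatives of order $r$ of $f(2^{-j}(\boldsymbol\nu+\cdot))$ have $L_p$ norm at most $2^{jd/q}e(Q)\le2^{jd/q}\epsilon$. Poincaré's inequality gives (4). □

**Proof of Lemma 4.** By the entropy theorem of [2], the condition $\alpha>0$ implies that $W_p^r$ has a $Ck^{-r/d}$-net in $L_q$ with at most $2^k$ elements. We may take these in $W_p^r$.

Extend each element to a function of period $2$ in each variable, with Sobolev norm at most $C$. Its de la Vallée Poussin sum of order $K$ has $L_q$ error at most $CK^{-\alpha d}$. Take $K=\lceil k^{r/(\alpha d^2)}\rceil$. We obtain a net of trigonometric polynomials $\tau$, each a sum of at most $Ck^C$ plane waves with amplitudes at most $C$ and frequencies at most $Ck^C$.

The function $\tau(2^j\mathbf x-\boldsymbol\nu)$ depends on $\boldsymbol\nu$ only modulo $2$, so there are at most $2^{k+d}$ such functions. By Taylor's formula, each of their plane waves is within $e^{-k}$ on $I^d$ of a polynomial of degree $C2^jk^C$ in one linear form. Apply (P), and use $k^C\le C'2^k$ and $k^Ce^{-k}\le C'k^{-r/d}$. □

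## II. Proof of the Lower Bounds

### A. Preliminaries

Let $\Gamma=\{0,\dots,m-1\}^d$ and $M=m^d$. A *sign vector* is the vector of signs on $\Gamma$ of a function having no zero there.

**Lemma 5:** Let $\Phi$ be a real polynomial of degree at most $h\ge1$ in $V$ variables. Let $S\ge1$ and $M\ge(d+1)S$. As $U_1,\dots,U_V$ range over exponential sums with $\sum_v|U_v|\le S$, the functions $\Phi(U_1,\dots,U_V)$ have at most $(ChVM/S)^{CS}$ sign vectors, where $C=C(d)$.

The point is that $M$ enters only through the ratio $M/S$.

### B. Proof of the Main Bounds

**Sign vectors of mixtures.** Let $g\in\mathcal H_{n,H}$. For a gate $v$, let $Z_v$ be its denominator, and let $P_v$ be the part of its numerator that comes from branches ending directly in experts. Let $R_v$ be the unnormalized weight of the branch leading to $v$, with $R_v=1$ at the root. Then

$$g=\sum_vP_v\prod_{w}\frac{R_w}{Z_w},$$

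where $w$ runs over the gates from the root to $v$ inclusive.

Multiplying by $\prod_vZ_v>0$ gives a polynomial of degree at most $H+1$ in at most $3H$ functions. This polynomial depends only on the tree of gates, for which there are at most $(2H)^H\le(2H)^n$ choices. By (P), we can replace the $P_v$ by exponential sums without changing the sign vector. The total number of terms is then at most $Cn$. For $M\ge Cn$, Lemma 5 shows that $\mathcal H_{n,H}$ has at most

$$\Sigma=(C_1HM/n)^{C_1n}\tag{8}$$

sign vectors.

**From approximation to signs.** Fix a smooth $\varphi$, compactly supported in $(0,1)^d$ and equal to $1$ on $B=[1/4,3/4]^d$. For $1\le K\le M$ and $E\subset\Gamma$ with $|E|\le K$, put

$$f_E(\mathbf x)=\beta\sum_{\boldsymbol\nu\in E}\varphi(m\mathbf x-\boldsymbol\nu),\qquad\beta=cm^{-r}(M/K)^{1/p}.$$

Then $f_E\in W_p^r$ for a suitable $c$. Let $c_1=2^{-d}/12$, and suppose that

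$$\operatorname{dist}\{W_p^r,\mathcal H_{n,H}\}_q<c_1\beta(K/M)^{1/q}.\tag{9}$$

Choose a mixture $g$ approximating $f_E$ to this accuracy. By Chebyshev's inequality, the set where $|f_E-g|\ge\beta/3$ has measure at most $3c_1K/M$; it is empty if $q=\infty$. Averaging over $\mathbf y\in B$, we find a $\mathbf y$ for which at most $K/4$ of the points $(\mathbf y+\boldsymbol\nu)/m$ lie in this set.

Pick $t\in[\beta/3,2\beta/3]$ different from the values of $g$ at all the points $(\mathbf y+\boldsymbol\nu)/m$. The function $g((\mathbf y+\cdot)/m)-t$ again belongs to $\mathcal H_{n,H}$. The subset of $\Gamma$ on which it is positive differs from $E$ in at most $K/4$ points. Hence (9) implies

$$\sum_{a\le K}\binom Ma\le\Sigma\sum_{a\le K/4}\binom Ma.\tag{10}$$

**Theorems 1 and 2.** Take $K=M$. By Hoeffding's inequality, the last sum in (10) is at most $2^Me^{-M/8}$. Thus (10) gives

$$M/8\le C_1n\log(C_1HM/n).$$

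This is false for $m=\lceil C_2[n\log(H+1)]^{1/d}\rceil$ with $C_2$ large. So (9) fails, and the distance is at least $cm^{-r}$, as required. Theorem 2 follows because $\mathcal S_{n,H}\subset\mathcal H_{n+1,H+1}$, using a constant gate at the root. □

**Theorem 3, mixtures.** Take $K=\lceil2C_1n\rceil$, and let $m\to\infty$ with $n$ fixed. The left side of (10) grows like $M^K$, and the right side at most like $M^{3K/4}$. So (9) fails for large $m$. In the limiting case, $\beta(K/M)^{1/q}=cK^{-r/d}$ for every $m$. □

**Theorem 3, ridge functions.** Here $1<q<\infty$; let $q'$ be the conjugate exponent. Let $\mathbf x_0$ be the center of $I^d$, and put

$$f_h=ch^{-d/q}\varphi\big((\cdot-\mathbf x_0)/h\big),\qquad\psi_h=h^{-d/q'}\varphi\big((\cdot-\mathbf x_0)/h\big).$$

For a suitable $c$ we have $f_h\in W_p^r$ for all small $h$. The positive numbers $\|f_h\|_q$, $\|\psi_h\|_{q'}$ and $\int f_h\psi_h$ do not depend on $h$.

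Given $g=\sum_i\sigma_i(\mathbf a_i^T\mathbf x)$, let $A_i$ be the operator of averaging along a centered segment of length $1/(4n)$ orthogonal to $\mathbf a_i$. These operators commute, are contractions in every Lebesgue norm, and $A_i$ fixes the $i$th summand of $g$. For small $h$, the function

$$\tilde\psi=\prod_i(1-A_i)\psi_h$$

is supported in $I^d$ and is orthogonal to $g$.

We have $\|A_i\psi_h\|_\infty\le Cnh\|\psi_h\|_\infty$. Interpolation with $L_1$ gives $\|A_i\psi_h\|_{q'}\le C(nh)^{1/q}$, and therefore $\|\tilde\psi-\psi_h\|_{q'}\le C2^n(nh)^{1/q}$. For $h$ small in terms of $n$, independently of $g$,

$$\|f_h-g\|_q\ge\frac{\int f_h\tilde\psi}{\|\tilde\psi\|_{q'}}\ge c.\qquad\square$$

### C. Proof of Lemma 5

Put $D=d+1$ and $\Delta=dm$. On $\Gamma$, a term of an exponential sum has the form

$$\phi_{\boldsymbol\nu}(\theta)=c\,\mathbf z^{\boldsymbol\nu},\qquad\theta=(c,\mathbf z)\in\mathbb R^D .$$

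We allow all real $\mathbf z$, which can only increase the count.

*Step 1: minimal representations.* For each sign vector, choose a representation with the least total number of terms, and let $s_v$ be the number of terms in $U_v$. Fix $(s_1,\dots,s_V)$ with sum $s\le S$, and let $\mathcal E$ be the corresponding set of sign vectors. If $s=0$ then $|\mathcal E|\le1$, so assume $s\ge1$. For $\boldsymbol\theta=(\theta_{vi})\in\mathbb R^{Ds}$ put

$$F_{\boldsymbol\nu}(\boldsymbol\theta)=\Phi\Big(\sum_i\phi_{\boldsymbol\nu}(\theta_{1i}),\dots,\sum_i\phi_{\boldsymbol\nu}(\theta_{Vi})\Big).$$

Let $\mathcal U$ be the open set on which, for each $v$, the $s_v$ vectors $(\phi_{\boldsymbol\nu}(\theta_{vi}))_{\boldsymbol\nu\in\Gamma}$ are linearly independent. Every $\boldsymbol\theta$ realizing a member of $\mathcal E$ lies in $\mathcal U$. Otherwise one term could be absorbed into the coefficients of the others, contradicting minimality.

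The group permuting the terms within each sum has order $\prod_vs_v!$. It preserves every $F_{\boldsymbol\nu}$ and acts freely on $\mathcal U$.

*Step 2: invariant objective functions.* Give $c$ weight $\Delta$ and each $z_l$ weight $1$. Each $\phi_{\boldsymbol\nu}$ then has weighted degree at most $2\Delta$. For polynomials $\psi_1,\dots,\psi_V$ on $\mathbb R^D$ of weighted degree at most $5\Delta$, define

$$\Psi(\boldsymbol\theta)=\sum_{v,i}\Big[c_{vi}^6+\sum_{l=1}^dz_{vi,l}^{6\Delta}+\psi_v(\theta_{vi})\Big].$$

This function is invariant under the group, and tends to infinity as $|\boldsymbol\theta|\to\infty$.

At each point of $\mathcal U$, varying the $\psi_v$ changes $\nabla\Psi$ by an arbitrary vector. Indeed, by independence there is a linear combination $\Lambda$ of the $\phi_{\boldsymbol\nu}$ that equals $1$ at $\theta_{vi}$ and $0$ at every other $\theta_{vi'}$. For any $\mathbf w\in\mathbb R^D$, the polynomial

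$$\Lambda(\theta)^2\,\mathbf w^T(\theta-\theta_{vi})$$

has weighted degree at most $5\Delta$. Its gradient is $\mathbf w$ at $\theta_{vi}$ and zero at every other $\theta_{vi'}$.

*Step 3: critical points.* For $A\subset\Gamma$ and signs $(\varepsilon_{\boldsymbol\nu})_{\boldsymbol\nu\in A}$, consider the square system

$$\nabla\Psi=\sum_{\boldsymbol\nu\in A}\lambda_{\boldsymbol\nu}\nabla F_{\boldsymbol\nu},\qquad F_{\boldsymbol\nu}=\varepsilon_{\boldsymbol\nu}\tau_{\boldsymbol\nu}\quad(\boldsymbol\nu\in A)\tag{11}$$

in $(\boldsymbol\theta,\boldsymbol\lambda)\in\mathcal U\times\mathbb R^A$. By Step 2, its derivative with respect to the parameters $(\psi,\tau)$ is onto. Sard's theorem and its parametric form show that almost every $(\psi,\tau)$ has the following two properties, for all $A$ and all signs.

- Every solution of (11) has a nonsingular Jacobian.
- The vector $(\varepsilon_{\boldsymbol\nu}\tau_{\boldsymbol\nu})_{\boldsymbol\nu\in A}$ is a regular value of $(F_{\boldsymbol\nu})_{\boldsymbol\nu\in A}$.

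Fix such parameters, with all $\tau_{\boldsymbol\nu}>0$ so small that each set

$$\{\boldsymbol\theta:\ \varepsilon_{\boldsymbol\nu}F_{\boldsymbol\nu}(\boldsymbol\theta)\ge\tau_{\boldsymbol\nu}\text{ for all }\boldsymbol\nu\in\Gamma\},\qquad\varepsilon\in\mathcal E,$$

is nonempty. These sets are closed, disjoint, invariant and contained in $\mathcal U$. On each of them, $\Psi$ therefore attains its minimum at no fewer than $\prod_vs_v!$ points.

At a minimum, let $A$ be the set of active constraints. Their gradients are independent, so $|A|\le Ds$, and Lagrange's rule gives a solution of (11). The number of systems that can occur is at most

$$\sum_{a\le DS}2^a\binom Ma\le\Big(\frac{2eM}{DS}\Big)^{DS}.$$

*Step 4: counting solutions.* Each system has $K=Ds+|A|\le2DS$ unknowns. Give the multipliers weight $\Delta$. Every equation then has weighted degree at most $6h\Delta$.

Replace each of the $K-ds$ unknowns $y$ of weight $\Delta$ by $\sqrt{-1}+\tilde y^{\Delta}$. A real nonsingular solution produces $\Delta^{K-ds}$ nonsingular complex solutions of a system of ordinary degree at most $6h\Delta$. By Bézout's theorem, the new system has at most $(6h\Delta)^K$ isolated solutions. Hence (11) has at most

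$$(6h)^K\Delta^{ds}\le(6h)^{2DS}(d^dM)^s$$

solutions. It follows that

$$|\mathcal E|\le\Big(\frac{2eM}{DS}\Big)^{DS}(6h)^{2DS}\,\frac{(d^dM)^s}{\prod_vs_v!}.$$

Finally, sum over $(s_1,\dots,s_V)$. By the multinomial theorem, the last factor sums to

$$\sum_{s\le S}\frac{(d^dMV)^s}{s!}\le\Big(\frac{e\,d^dMV}{S}\Big)^S,$$

which proves the lemma. □
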